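# Chattering near Balanced Growth in the Multisector AK Model: Examples of Arbitrarily High Order and a Linear Bound on the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity in time of optimal strategies in the multisector AK model of Freni, Gozzi and Salvadori. Their existence theorem gives measurable strategies, and we show that it fails for piecewise continuous ones. It fails for every choice of positive coefficients on a certain input network with five commodities, from almost every stock near a steady state in which all processes are operated. With $5r$ commodities, switching times can accumulate to order $r$, for an open set of nonzero coefficients, preferences and depreciation rates and, for each of these, an open set of stocks. Any strategy within $\Delta$ of the optimum then has total variation at least a constant times $(\log(1/\Delta))^r$. Conversely, from positive stocks and under the standing assumptions of the model, optimal consumption in an $n$-commodity economy is analytic outside a countable set of order at most $2n-1$.

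**Key words:** Endogenous growth, AK model, mixed constraints, Fuller phenomenon, regularity of optimal paths.

## 1 Introduction

The multisector AK model of Freni, Gozzi and Salvadori [5] has constant coefficients, one process for each commodity and a single consumption good. One might expect its optimal plans to consist, over any bounded period, of finitely many smooth phases. Yet the existence theorem of [5] only provides a measurable strategy. Its authors explain that they give up the customary class of piecewise continuous strategies because their result is not available in it. Existence and optimality conditions were later extended to more general technologies [6, 4].

In this paper we ask how much more regularity is true. We provide:

- a five-commodity input network on which piecewise continuous optimal strategies fail to exist near the fully operated steady state, whatever the coefficients are;
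- networks with $5r$ commodities on which switching times accumulate, their accumulation points accumulate, and so on $r$ times, together with a lower bound on the variation of nearly optimal strategies;
- an upper bound, linear in the number of commodities, on the order of accumulation of the singularities of consumption.

Accumulation of switchings, or chattering, was discovered by Fuller [7]. Kupka [9] proved that it can be structurally stable, and Zelikin and Borisov developed its theory and found it in economic models [13, 14]. Chaotic chattering is described in [8]. Boarotto and Sigalotti [2] bound the order of accumulation by $(n-1)^2$ for generic time-optimal problems with one input, and leave the sharp bound in that class open. Approximation of chattering controls by controls of bounded variation is studied in [3]. On the regular side, Pullan [11] obtains piecewise analytic solutions of separated continuous linear programs with piecewise analytic data. Sussmann [12] obtains analyticity on an open dense set for a class of analytic problems.

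These results do not settle the matter for the AK model. Its constraints mix states with many controls, and an example must be built from a nonnegative input matrix, with no joint production and no choice of technique. Our first example turns out to contain a mechanism of Fuller's type. The second couples several such mechanisms so that each one repeatedly restarts the next. We borrow the value loss method from turnpike theory [10], and the use of stratifications follows the idea of [12].

The paper is organized as follows.

- Section 2 recalls the model and the results of [5] that we use.
- Section 3 states and interprets the examples.
- Section 4 states the upper bound.
- Appendices A, B and C prove the results of Section 3, and Appendix D proves the upper bound.

## 2 The Model

### 2.1 The optimal control problem

All vectors are columns. The entry $a_{jl}$ of the $n\times n$ matrix $A$ is the stock of commodity $l$ needed to operate process $j$ at unit intensity. Set $d=\delta_z-\delta_x$, the difference between the depreciation rates of idle and employed stocks. Given $s_0>0$, the problem is to maximize
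$$U=\int_0^\infty e^{-\rho t}u_\sigma(c)\,dt,\qquad u_\sigma'(c)=c^{-\sigma},\quad \sigma>0,$$
over locally integrable $(x,c)\ge 0$, subject to
$$\dot s=x+dA^Tx-\delta_zs-c\,\mathbf e_1,\qquad A^Tx\le s,\qquad s(0)=s_0. \tag{1}$$
The value function is $V$, and $\mu$ is the reciprocal of the Perron root of $A$. The following assumption collects Assumptions 2.2, 2.3, 2.6 and 2.7 of [5] and is always in force.

**Assumption 2.1** *$A$ is nonnegative and irreducible, $a_{11}>0$, $\mu\ge\delta_x$ and $\rho>(\mu-\delta_x)(1-\sigma)$.*

Put $\rho'=\rho+\delta_x(1-\sigma)$ and $\gamma=(\mu-\rho')/\sigma$, so that $\gamma<\mu$. The examples also satisfy the next assumption, which is case 1 of the classification theorem [5, Theorem 6.11].

**Assumption 2.2** *$d\ge0$ and $\gamma>0$.*

### 2.2 Competitive paths

Multiply stocks, intensities and consumption by $e^{\delta_xt}$, and the prices and rentals of [5] by $e^{-(\rho+\delta_x)t}$. Call the results $k,x,c,p,q$. This rescaling does not affect regularity. The optimality conditions become
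$$\dot k=x-dz-c\,\mathbf e_1,\qquad z=k-A^Tx, \tag{2}$$
$$\dot p=-w,\qquad w=q-dp,\qquad \ell=Aw-p, \tag{3}$$
$$x,z,q,\ell\ge0,\qquad x\cdot\ell=z\cdot q=0,\qquad p_1=e^{-\rho't}c^{-\sigma}>0. \tag{4}$$
Here $z$ lists the idle stocks and $\ell$ the unit losses of the processes. A *competitive path* is an a.e. solution of (2)–(4) with $k,p$ locally Lipschitz and $x,q$ locally bounded.

We use the following results from [5, Theorems 3.1 and 5.3, Proposition B.2].

- For $s_0>0$ an optimal strategy exists, and its consumption is unique.
- Every optimal strategy belongs to a competitive path on $[0,\infty)$ with $k\cdot p\to0$, whose unscaled prices are supergradients of $V$ at the current stock.
- $V$ is finite, concave and nondecreasing on the open positive orthant.

In particular $p\ge0$, and $p(0)$ is bounded when $s_0$ ranges in a compact subset of that orthant.

Any solution of the linear system (2) and any solution of the linear system (3) satisfy
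$$\tfrac{d}{dt}(k\cdot p)=-x\cdot\ell-z\cdot q-cp_1. \tag{5}$$
Applied to the difference of two competitive paths, this gives
$$\tfrac{d}{dt}\big[(k-\tilde k)\cdot(p-\tilde p)\big]=x\cdot\tilde\ell+\tilde x\cdot\ell+z\cdot\tilde q+\tilde z\cdot q+(c-\tilde c)(\tilde p_1-p_1), \tag{6}$$
where every term on the right is nonnegative.

Under Assumption 2.2, fix $c_0>0$ and let $v$ be the right Perron vector with $v_1=1$. The *steady state* is
$$\bar c=c_0e^{\gamma t},\quad \bar x=\bar c\,(I-\gamma A^T)^{-1}\mathbf e_1,\quad \bar k=A^T\bar x,\quad \bar p=c_0^{-\sigma}e^{-\mu t}v,\quad \bar q=(\mu+d)\bar p .$$
It has $\bar x,\bar q>0$ and $\bar z=\bar\ell=0$.

## 3 Chattering of optimal strategies

### 3.1 Definitions

For $S\subset\mathbb R$, let $S^{(0)}=S$ and let $S^{(j+1)}$ be the set of accumulation points of $S^{(j)}$. The *order* of $S$ is the supremum of the $j$ with $S^{(j)}\neq\emptyset$. A time is a *switching time* of $x$ if it has no neighborhood on which $x$ agrees a.e. with a continuous function.

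**Definition 3.1** *A stock $s_0>0$ forces chattering of order $r\ge1$ if:*

*(i) for every optimal strategy, the switching times in $[0,1]$ form a set of order at least $r$;*

*(ii) the times in $[0,1]$ at which optimal consumption is not twice differentiable form a set of order at least $r$;*

*(iii) there is $C>0$ such that, for all small $\Delta>0$, every admissible strategy with $U\ge V(s_0)-\Delta$ has total variation of $x$ on $[0,1]$ at least $C^{-1}(\log(1/\Delta))^r$.*

From such a stock no optimal strategy is piecewise continuous or of locally bounded variation.

### 3.2 Five commodities

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, with*
$$A=\begin{pmatrix}a_{11}&a_{12}&a_{13}&0&0\\0&0&0&a_{24}&0\\0&0&0&0&a_{35}\\a_{41}&0&0&0&0\\a_{51}&0&0&0&0\end{pmatrix},$$
*where the seven coefficients are arbitrary positive numbers. Then every stock $s$ sufficiently close to $\bar k(0)$ forces chattering of order 1, unless both*
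$$\frac{s_2}{a_{12}}=\frac{s_3}{a_{13}}\qquad\text{and}\qquad\frac{s_4}{a_{12}a_{24}}=\frac{s_5}{a_{13}a_{35}}. \tag{7}$$

**Proof.** See Appendix C. ∎

### 3.3 Arbitrarily high order

The network $\mathcal N_r$ has $5r$ commodities. For $i=1,\dots,r$ there are a material $f_i$, two tools $g_i,h_i$ and two machines $G_i,H_i$. Both $f_0$ and $f_r$ denote commodity 1. The positive input coefficients are exactly these:

- the tools $g_i$ and $h_i$ are made with $f_i$;
- $G_i$ is made with $g_i$;
- $H_i$ is made with $h_i$ and, if $i<r$, with $g_{i+1}$;
- $f_{i-1}$ is made with $G_i$ and $H_i$, and commodity 1 also enters its own production.

Every matrix with this pattern is irreducible. The pattern of Theorem 3.2 is $\mathcal N_1$. By *data* on $\mathcal N_r$ we mean values of the positive coefficients and of $\rho,\sigma,\delta_x,\delta_z$ that satisfy Assumptions 2.1 and 2.2.

**Theorem 3.3** *For every $r\ge1$ there is a nonempty open set of data on $\mathcal N_r$ with the following property. For each of these data, the stocks that force chattering of order $r$ contain an open set whose closure contains $\bar k(0)$.*

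**Proof.** See Appendix C. ∎

### 3.4 Interpretation

The two machines of a level are perfect complements, so an imbalance between them leaves capital idle. The two tools compete for one material, which goes entirely to the more profitable of them. This allocation acts on the second derivative of the imbalance. The optimal plan removes the imbalance in finite time, but overshoots infinitely often while doing so.

In Theorem 3.3, each spell in which only $h_i$ is made draws on $g_{i+1}$ slightly faster than level $i+1$ can compensate. Level $i+1$ loses its balance and regains it, by chattering, during the next spell. Its own oscillations then disturb level $i+2$ in the same way.

## 4 A bound on the order

**Theorem 4.1** *Let Assumption 2.1 hold and let $s_0>0$. The times $t>0$ at which optimal consumption is not real analytic form a set of order at most $2n-1$. In particular this set is countable.*

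**Proof.** See Appendix D. ∎

**Remark 4.2** When $n$ is a multiple of 5, the largest possible order of this set therefore lies between $n/5$ and $2n-1$. We do not determine the constant. Theorem 4.1 concerns consumption only, since optimal production need not be unique. In Theorems 3.2 and 3.3 the zero coefficients stay zero.

## A Paths starting near the steady state

**Lemma A.1** *Fix data on $\mathcal N_r$. As $s_0\to\bar k(0)$, the competitive paths attached to optimal strategies satisfy*
$$\operatorname*{ess\,sup}_{[0,1]}\big(|k-\bar k|+|p-\bar p|+|z|+|\ell|\big)\to0 .$$

**Proof.**

*Step 1: uniform bounds.* No row of $A$ vanishes, so $|x|\le C|k|$. Hence $k$ and $x$ are bounded on $[0,2]$. Since $p\ge0$ and $\dot p\le dp$, the price $p$ is bounded there too, and so $c$ is bounded away from zero.

For $j\ne1$ we have $k_j(t)\ge e^{-dt}k_j(0)$. From $\dot k_1\le k_1/a_{11}-c$ and $k_1\ge0$ we get
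$$k_1(t)\ge\int_t^{t+1}e^{-(\tau-t)/a_{11}}c(\tau)\,d\tau .$$
Thus all stocks are bounded away from zero on $[0,1]$. As $e^{-dt}p_1$ is nonincreasing, $c(t)\le Cc(\tau)$ in this integral, so $c$ is bounded on $[0,1]$. Finally, $k\cdot q=x\cdot(I+dA)p$ bounds $q$. The pairs $(k,p)$ are therefore uniformly Lipschitz on $[0,1]$.

*Step 2: convergence of $k$ and $p$.* The function $Q=(k-\bar k)\cdot(p-\bar p)$ is at most $k\cdot p+\bar k\cdot\bar p$, which vanishes at infinity. By (6),
$$\int_0^1\big[\bar x\cdot\ell+\bar q\cdot z+(c-\bar c)(\bar p_1-p_1)\big]dt\le-Q(0)\to0 .$$
So any uniform limit $(y,\pi)$ of $(k-\bar k,p-\bar p)$ satisfies, in the sense of distributions,
$$y=A^T\dot y,\quad y(0)=0,\qquad \pi=-A\dot\pi,\quad\pi_1=0 .$$
Split $A^T$ into its invertible and nilpotent parts. The first component of $y$ vanishes by uniqueness for linear differential equations, and the second vanishes on iterating the equation. Every cycle of $\mathcal N_r$ passes through commodity 1, so $A$ becomes nilpotent when its first row and column are deleted. Iteration then gives $\pi=0$.

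*Step 3: convergence of $z$ and $\ell$.* By (2)–(4),
$$\bar x\cdot\ell+\bar q\cdot z=(x-\bar x)\cdot(I+dA)(p-\bar p)-(k-\bar k)\cdot(q-\bar q).$$
The right side tends to zero uniformly, and $\bar x,\bar q>0$. ∎

## B A chain of oscillators

This appendix does not refer to the economic model. We consider pairs $(\xi,\varphi)$ of $W^{2,\infty}$ functions with $|\ddot\xi|,|\ddot\varphi|\le1$, and put
$$N=\max\big(|\xi|^{1/2},|\dot\xi|,|\varphi|^{1/2},|\dot\varphi|\big),\qquad E=\dot\xi\varphi-\xi\dot\varphi .$$
By Taylor's formula $N$ is 1-Lipschitz. Also $|E|\le2N^3$ and $\dot E=\varphi\ddot\xi-\xi\ddot\varphi$. Fix $\kappa\in(0,1]$. The pair is *free* on an interval if $\dot E\le-\kappa(|\xi|+|\varphi|)$ a.e. there.

### B.1 One pair

**Lemma B.1** *There is $K=K(\kappa)\ge1$ with the following property. Let the pair be free on $[t',t'']$, with $E(t')\le\nu_1^3$ and $E(t'')\ge-\nu_2^3$, where $\nu_1,\nu_2\ge0$. Then $N=0$ on $[t'+K\nu_1,\,t''-K\nu_2]$, provided this interval has positive length.*

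**Proof.** There is an absolute constant $c_1\in(0,1)$ such that $N(t)\ge\nu/2$ implies
$$\int_t^{t+\nu}(|\xi|+|\varphi|)\ge c_1\nu^3 .$$
Indeed, by scaling we may take $\nu=1$, and functions with uniformly bounded second derivatives that tend to zero in $L^1$ do so in $C^1$.

If $E(t)=\nu^3>0$, then $N(t)\ge\nu/2$. Hence $E(t+\nu)\le(1-\kappa c_1)\nu^3$ as long as $t+\nu\le t''$. Iterating and summing a geometric series gives $E\le0$ after $t'+K\nu_1$. Reversing time gives $E\ge0$ before $t''-K\nu_2$. In between, $E=0$ and therefore $\xi=\varphi=0$. ∎

**Lemma B.2** *There is $b=b(\kappa)\in(0,1/2)$ with the following property. Let the pair be free on $[t_*-\tau,t_*]$, with $N(t_*)=0$ and $N>0$ on $[t_*-\tau,t_*)$. Then the zeros of $\varphi$ in $(t_*-\tau,t_*)$ form a sequence $t_1<t_2<\dots\to t_*$. With $u_m=t_*-t_m$,*
$$u_1\ge b\tau,\qquad b\le u_{m+1}/u_m\le1-b,\qquad|\dot\varphi(t_m)|\ge bu_m .$$

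**Proof.** At time $t_*-u$ we have $N\le u$, and Lemma B.1 gives $E\ge(u/K)^3$. So the complex number $\varphi+\mathrm i\xi$ is nonzero, and its argument has derivative
$$\frac{E}{\xi^2+\varphi^2}\ge\frac1{2K^3u}.$$
With $b=e^{-2\pi K^3}$, each interval $(t_*-u,\,t_*-bu]$ therefore contains a zero of $\varphi$. At a zero, $|\dot\varphi|=E/|\xi|\ge u/K^3\ge bu$. Since $|\ddot\varphi|\le1$, no other zero lies within distance $bu$. ∎

### B.2 Several pairs

Take $r$ such pairs on $[0,1]$ and set $\varphi_0\equiv0$. Let $0<\varepsilon_2<1$ and $\varepsilon_{i+1}=\varepsilon_i^7$. Assume that, almost everywhere,

- **(H1)** $\xi_i\ddot\varphi_i\ge\kappa|\xi_i|$;
- **(H2)** $\varphi_i\ddot\xi_i\le-\kappa|\varphi_i|$ where $\varphi_{i-1}\ge0$;
- **(H3)** $\varphi_i\ddot\xi_i\le\varepsilon_i|\varphi_i|$ and $\ddot\xi_i\ge\kappa\varepsilon_i$ where $\varphi_{i-1}<0$.

Throughout, $\varepsilon_2$ is small enough in terms of $\kappa$ and $r$, and $C$ denotes constants that depend only on $\kappa$ and $r$. We record two facts.

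**(a)** *If $\varphi_i\ge0$ on an interval and $|E_j|\le\nu^3$ there for all $j>i$, then all these pairs vanish at the points of the interval that are farther than $rK\nu$ from both ends.*

Indeed, pair $i+1$ is free, so Lemma B.1 applies to it. Where it vanishes, pair $i+2$ is free, and so on.

**(b)** *For $j\ge2$ we have $\dot E_j\le\varepsilon_j|\varphi_j|$ a.e. Hence, if $N_j$ vanishes at both ends of an interval of length at most $2\tau$, then $|E_j|\le2\varepsilon_j\tau^3$ on it.*

The first claim follows from (H1)–(H3). For the second, integrate from each end and use $N_j\le\tau$.

Put $\eta=b^3/(3rK)$. Call $(t_*,\tau)$ a *junction of level $i$* if $\tau>0$, the interval $[t_*-\tau,t_*+\tau]$ lies in $[0,1]$, and:

- pair $i$ satisfies the hypotheses of Lemma B.2 and vanishes on $[t_*,t_*+\tau]$;
- $|E_j|\le(\eta\tau)^3$ on $[t_*-\tau,t_*+\tau]$ for every $j>i$.

**Lemma B.3** *There is $m_0=m_0(\kappa)$ with the following property. Let $(t_*,\tau)$ be a junction of level $i<r$, and let $t_m,u_m$ be given by Lemma B.2 for $\varphi_i$. If $m\ge m_0$ and $\varphi_i<0$ on $(t_{m-1},t_m)$, then there is a junction $(t',\tau')$ of level $i+1$ with*
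$$t'-\tau'=t_m,\qquad t'+\tau'<t_{m+1},\qquad\tau'\ge\varepsilon_{i+1}^2u_m .$$

**Proof.**

*Step 1: the higher pairs are small at every scale.* On one of $(t_1,t_2)$ and $(t_2,t_3)$ we have $\varphi_i>0$. This interval has length at least $b^3\tau$ and lies at distance at least $b^3\tau$ from $t_*$. By (a), all pairs $j>i$ vanish at its midpoint, and also at $t_*+\tau/2$. By (b),
$$|E_j|\le2\varepsilon_j\tau^3\quad\text{on }[t_*-b^3\tau,\,t_*+b^3\tau].$$
Since $\varepsilon_2$ is small, $(t_*,b^3\tau)$ is again a junction of level $i$. Iteration yields
$$|E_j(t)|\le C\varepsilon_j|t-t_*|^3\qquad(j>i,\ |t-t_*|\le b^3\tau). \tag{8}$$

*Step 2: pair $i+1$ is at rest before and after the spell.* Choose $m_0$ with $(1-b)^{m_0-3}\le b^3$, so that $u_{m-2}\le b^3\tau$. Write $u=u_m$ and $\varepsilon=\varepsilon_{i+1}$, and omit the index $i+1$. The intervals
$$J_-=[t_{m-2},t_{m-1}],\qquad J=[t_{m-1},t_m],\qquad J_+=[t_m,t_{m+1}]$$
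have lengths at least $bu$ and lie within $u/b^2$ of $t_*$. The pair is free on $J_\pm$. By (8) and Lemma B.1 it vanishes on $J_\pm$ except within $C\varepsilon^{1/3}u$ of their ends. As $N$ is 1-Lipschitz,
$$N(t_{m-1}),\ N(t_m)\le C\varepsilon^{1/3}u. \tag{9}$$

*Step 3: it is not at rest at $t_m$.* Suppose $N(t_m)<\varepsilon^2u$. By (H3), for $t_m-s\in J$,
$$\xi(t_m-s)\ge\tfrac12\kappa\varepsilon s^2-\varepsilon^2us-\varepsilon^4u^2 .$$
This is positive for $s\ge C\varepsilon u$. By (H1), $\ddot\varphi\ge\kappa$ on $J$ except on a piece of length $C\varepsilon u$. Hence
$$\dot\varphi(t_m)-\dot\varphi(t_{m-1})\ge(\kappa b-C\varepsilon)u,$$
which contradicts (9) for small $\varepsilon$. So $N(t_m)\ge\varepsilon^2u$.

*Step 4: the new junction.* Let $t'$ be the first zero of $N$ after $t_m$, and put $\tau'=t'-t_m$. By Steps 2 and 3,
$$\varepsilon^2u\le\tau'\le C\varepsilon^{1/3}u .$$
The pair is free on $J_+$, and $E$ vanishes at $t'$ and at the midpoint of $J_+$. So the pair vanishes between these points, and in particular on $[t',t'+\tau']$. For $j\ge i+2$, (8) gives on $J_+$
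$$|E_j|\le C\varepsilon^7u^3\le C\varepsilon\tau'^3\le(\eta\tau')^3 .$$
∎

**Proposition B.4** *Suppose that $N_j\le\nu<1/(16rK)$ on $[0,1]$ for all $j$, that $N_1(0)>0$, and that*
$$|\xi_j(0)|+|\dot\xi_j(0)|<\varepsilon_r|\dot\xi_1(0)|^3\qquad(2\le j\le r). \tag{10}$$
*Then there is $T\in(0,2rK\nu]$ such that the simple zeros of $\varphi_r$ in $(0,T)$ form a set of order at least $r$. For small $\lambda>0$, the number of these zeros with $|\dot\varphi_r|\ge\lambda$ is at least a positive constant times $(\log(1/\lambda))^r$.*

**Proof.** Let $T_j$ be the least time such that pairs $1,\dots,j$ vanish on $[T_j,1/2]$. By (a) with $i=0$, we have $T_j\le2rK\nu$. Put $T=T_1$, so that $T\ge N_1(0)>0$. Pair 1 is free everywhere, so it vanishes between any two zeros of $N_1$. Hence $N_1>0$ on $[0,T)$.

For $j\ge2$, (10) gives $|E_j(0)|\le\varepsilon_jT^3$. On $[0,T_j]$ we have $N_j\le T_j$. Integrating $\dot E_j\le\varepsilon_j|\varphi_j|$ from both ends gives $|E_j|\le2\varepsilon_jT_j^3$ there. Pair $j$ is free on $[T_{j-1},1/2]$, so Lemma B.1 gives
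$$T_j\le T_{j-1}+K(2\varepsilon_j)^{1/3}T_j .$$
For small $\varepsilon_2$ it follows that $T_r\le2T$, and that $|E_j|\le16\varepsilon_jT^3\le(\eta T)^3$ on $[0,2T]$. Thus $(T,T)$ is a junction of level 1.

By Lemma B.3, each junction time of level $i<r$ is a limit from the left of junction times of level $i+1$. By Lemma B.2, each junction time of level $r$ is a limit from the left of simple zeros of $\varphi_r$. This proves the claim on the order.

For the count, let $n_i(L)$ be the minimum, over junctions $(t_*,\tau)$ of level $i$, of the number of zeros of $\varphi_r$ in $(t_*-\tau,t_*)$ with $|\dot\varphi_r|\ge\tau e^{-L}$. Since $u_m\ge b^m\tau$, Lemmas B.2 and B.3 give $c_2>0$ such that, for large $L$,
$$n_r(L)\ge c_2L,\qquad n_i(L)\ge c_2L\,n_{i+1}(L/2).$$
The second inequality uses that the new junctions lie in different intervals $[t_m,t_{m+1})$. So $n_1(L)$ is at least a positive constant times $L^r$. ∎

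## C Proof of Theorems 3.2 and 3.3

### C.1 Reduction to the chain of oscillators

Choose the units of the machines, and then of the tools, so that the following coefficients equal one: those of $G_i$ and $H_i$ in process $f_{i-1}$, that of $g_i$ in process $G_i$, and that of $h_i$ in process $H_i$. This change depends continuously on the data.

Let $\alpha_i,\beta_i$ be the coefficients of $f_i$ in processes $g_i,h_i$. Let $\theta_i$ be that of $g_i$ in process $H_{i-1}$, with $\theta_1=\theta_{r+1}=0$. Put
$$F_i=\alpha_ix_{g_i}+\beta_ix_{h_i},\qquad W_i=w_{G_i}+w_{H_i},\qquad R_i=q_{G_i}+q_{H_i}.$$
The definitions of $z$ and $\ell$ read
$$\begin{aligned}
z_{G_i}&=k_{G_i}-x_{f_{i-1}}, &\ell_{g_i}&=\alpha_iw_{f_i}-p_{g_i},\\
z_{H_i}&=k_{H_i}-x_{f_{i-1}}, &\ell_{h_i}&=\beta_iw_{f_i}-p_{h_i},\\
z_{h_i}&=k_{h_i}-x_{H_i}, &\ell_{G_i}&=w_{g_i}-p_{G_i},\\
z_{g_i}&=k_{g_i}-x_{G_i}-\theta_ix_{H_{i-1}}, &\ell_{H_i}&=w_{h_i}+\theta_{i+1}w_{g_{i+1}}-p_{H_i},\\
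z_{f_i}&=k_{f_i}-F_i-\mathbf 1_{i=r}\,a_{11}x_1,\quad &\ell_{f_{i-1}}&=W_i+\mathbf 1_{i=1}\,a_{11}w_1-p_{f_{i-1}} .
\end{aligned}$$

Consider any optimal strategy and its competitive path, with $s_0$ near $\bar k(0)$. By Lemma A.1 and these equations, the following quantities are uniformly close on $[0,1]$ to their positive steady state values:

- the intensities of the material and machine processes;
- the components of $w$ for materials and tools;
- $F_i$, $W_i$ and $R_i$.

By (4), $\ell$ then vanishes for materials and machines, and $z$ vanishes for materials and tools. Define
$$\xi_i=k_{H_i}-k_{G_i}=z_{H_i}-z_{G_i},\qquad\varphi_i=\frac{p_{g_i}}{\alpha_i}-\frac{p_{h_i}}{\beta_i}=\frac{\ell_{h_i}}{\beta_i}-\frac{\ell_{g_i}}{\alpha_i}.$$
Differentiation gives
$$\dot\xi_i=k_{h_i}-k_{g_i}+\theta_ik_{h_{i-1}}-d\xi_i,\qquad\ddot\xi_i=x_{h_i}-x_{g_i}+\theta_ix_{h_{i-1}}-d\dot\xi_i, \tag{11}$$
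$$\dot\varphi_i=\frac{p_{H_i}-\theta_{i+1}p_{G_{i+1}}}{\beta_i}-\frac{p_{G_i}}{\alpha_i},\qquad\ddot\varphi_i=\frac{w_{G_i}}{\alpha_i}-\frac{w_{H_i}-\theta_{i+1}w_{G_{i+1}}}{\beta_i}. \tag{12}$$
The functions $\xi_i,\dot\xi_i,\varphi_i,\dot\varphi_i$ are linear in $(k,p)$ and vanish at the steady state. They are therefore uniformly small. Complementarity gives
$$\begin{aligned}
\varphi_i>0&\Rightarrow x_{h_i}=0,\ x_{g_i}=F_i/\alpha_i, &\qquad \xi_i>0&\Rightarrow w_{H_i}\le0,\ w_{G_i}\ge W_i,\\
\varphi_i<0&\Rightarrow x_{g_i}=0,\ x_{h_i}=F_i/\beta_i, & \xi_i<0&\Rightarrow w_{G_i}\le0,\ w_{H_i}\ge W_i .
\end{aligned} \tag{13}$$
Also $|w_{G_i}|,|w_{H_i}|\le R_i$. So the second derivatives in (11) and (12) are bounded in terms of the data and the steady state.

Suppose now that the steady state satisfies on $[0,1]$
$$\frac{\bar W_i}{\max(\alpha_i,\beta_i)}>\frac{\theta_{i+1}\bar R_{i+1}}{\beta_i},\qquad\frac{\bar F_i}{\alpha_i}>\frac{\theta_i\bar F_{i-1}}{\alpha_{i-1}+\beta_{i-1}}, \tag{14}$$
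$$\frac{\varepsilon_i}2<\frac{\theta_i\bar F_{i-1}}{\beta_{i-1}}-\frac{\bar F_i}{\alpha_i}<3\varepsilon_i\qquad(i\ge2), \tag{15}$$
where terms containing $\theta_1$ or $\theta_{r+1}$ are zero. Divide all $\xi_i,\varphi_i$ by one large constant. We claim that (H1)–(H3) then hold for $s_0$ close enough to $\bar k(0)$.

- (H1) follows from (12), (13) and the first inequality in (14).
- Where $\varphi_i<0$, we have $\ddot\xi_i\ge F_i/\beta_i-d\dot\xi_i$, which is bounded below by a positive constant. This gives the bounds on $\varphi_i\ddot\xi_i$ in (H2) and (H3) on that set.
- Where $\varphi_{i-1}>0$, we have $x_{h_{i-1}}=0$. Almost everywhere on $\{\varphi_{i-1}=0\}$ we have $\ddot\varphi_{i-1}=0$, hence $\xi_{i-1}=0$ by (H1), hence $\dot\xi_{i-1}=\ddot\xi_{i-1}=0$, hence $x_{h_{i-1}}\le x_{g_{i-1}}$. In both cases $x_{h_{i-1}}\le F_{i-1}/(\alpha_{i-1}+\beta_{i-1})$. The second inequality in (14) now gives (H2) where $\varphi_i>0$.
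- Where $\varphi_{i-1}<0$, we have $\ddot\xi_i\ge\theta_iF_{i-1}/\beta_{i-1}-F_i/\alpha_i-d\dot\xi_i$, with equality if $\varphi_i>0$. So (15) gives the rest of (H3).

The constant $\kappa$ depends only on bounds for the coefficients and the steady state, and on the margins in (14).

### C.2 Choice of the data

For $r=1$, (14) always holds, and (15) and (10) are empty. By (11), $N_1(0)>0$ whenever (7) fails. So Proposition B.4 applies to all the data and stocks of Theorem 3.2.

For $r\ge2$, take $\rho=\sigma=1$, $\delta_x=\delta_z=0$, $a_{11}=1/4$ and
$$\theta_i=\frac{2+\varepsilon_i}{1+\theta_{i-1}}\quad(2\le i\le r),\qquad\alpha_i=\beta_i=\frac1{2+\theta_i}\quad(i<r).$$
For $\varepsilon_i\in[0,1]$ we have $\theta_i\in[1/2,3]$ when $2\le i\le r$.

It remains to choose $\alpha_r=\beta_r$. With $p_1=1$ and $w=2p$, the equations $\ell_j=0$ for $j\ne1$ determine the other prices recursively. They are positive and proportional to $\alpha_r$. Choose $\alpha_r$ so that $W_1=1/2$. Then $\ell_1=0$ as well, so $Ap=p/2$. Hence $\mu=2$ and $\gamma=1$, and Assumptions 2.1 and 2.2 hold.

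By homogeneity we may normalize $\bar x_1=e^t$. We have $\bar k_j=\bar x_j$ for $j\ne1$. The equations $z=0$ then give, successively in $i$,
$$\bar x_{f_{i-1}}=\bar x_{G_i}=\bar x_{H_i}=\bar x_{h_i}=e^t,\qquad\bar x_{g_i}=(1+\theta_i)e^t,\qquad\bar F_i/\alpha_i=(2+\theta_i)e^t .$$
So the middle term of (15) equals $\varepsilon_ie^t$, and (15) holds. The second inequality in (14) holds with margin $(2+\theta_i-\varepsilon_i)e^t/2$ for $i\ge2$, and trivially for $i=1$. For $i<r$, the price equations give
$$\bar W_i\ge2\mu^3\alpha_i\,\bar p_{f_i}=16\alpha_i\bar W_{i+1}\ge\tfrac{16}5\bar W_{i+1}.$$
Since $\bar R_{i+1}=\bar W_{i+1}$ and $\theta_{i+1}\le3$, the first inequality in (14) holds too.

All bounds, and the margins in (14), are uniform for $\varepsilon_i\in[0,1]$. We may therefore fix $\kappa$ first and then choose $\varepsilon_2$ as Appendix B requires. The inequalities (14) and (15) are strict, so they persist for all nearby data, with the same $\kappa$.

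By (11), the $2r$ numbers $\xi_i(0),\dot\xi_i(0)$ are independent linear forms in $s_0$ that vanish at $\bar k(0)$. Thus (10) defines an open set whose closure contains $\bar k(0)$. Proposition B.4 applies to all its points close enough to $\bar k(0)$.

### C.3 The three conclusions

*Proof of (i).* By (13), every simple zero of $\varphi_r$ is a switching time of $x_{g_r}$.

*Proof of (ii).* At least one of the processes $g_r,h_r$ is operated, so
$$-\dot p_1=w_1=\max\Big(\frac{p_{g_r}}{\alpha_r},\frac{p_{h_r}}{\beta_r}\Big)=\frac{p_{h_r}}{\beta_r}+\varphi_r^+ ,$$
with $\varphi_r$ taken before division by the constant. The function $p_{h_r}$ is $C^1$, because $\dot p_{h_r}=-p_{H_r}$. So $p_1$, and with it $c$, is not twice differentiable at any simple zero of $\varphi_r$.

*Proof of (iii).* Mark with a tilde an admissible strategy whose utility is at least $V(s_0)-\Delta$. Put
$$\Lambda=p_1\int_c^{\tilde c}\big(1-(y/c)^{-\sigma}\big)\,dy\ \ge\ p_1(1-2^{-\sigma})(\tilde c-2c)^+ .$$
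Its discounted utility flow differs from the optimal one by $p_1(\tilde c-c)-\Lambda$. Apply (5) to both strategies with the optimal prices, and use $k\cdot p\to0$ and $\tilde k\cdot p\ge0$. This gives
$$\int_0^1(\tilde x\cdot\ell+\tilde z\cdot q+\Lambda)\,dt\le\Delta. \tag{16}$$
In particular $\int_0^t\tilde c\le C(t+\Delta)$. Hence
$$\tilde k_1(t)\ge k_1(0)-C(t+\Delta),\qquad\tilde x_1(t)\le\tilde k_{G_1}(t)\le k_{G_1}(0)+Ct .$$
The time $T$ of Proposition B.4 tends to zero as $s_0\to\bar k(0)$. So, for $s_0$ close to $\bar k(0)$ and $\Delta$ small,
$$\alpha_r\tilde x_{g_r}+\beta_r\tilde x_{h_r}+\tilde z_1=\tilde k_1-a_{11}\tilde x_1\ge\bar F_r(0)/2\quad\text{on }[0,2T]. \tag{17}$$

Let $\lambda=(M\Delta)^{1/3}$, where $M$ is a large constant. Take a zero $t\in(\lambda,T)$ of $\varphi_r$ with $|\dot\varphi_r(t)|\ge\lambda$. On $[t-\lambda/2,t-\lambda/4]$ and $[t+\lambda/4,t+\lambda/2]$ the function $\varphi_r$ has opposite signs, and $|\varphi_r|\ge\lambda^2/8$.

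The rental $q_1$ is bounded away from zero. By (16), the average of $\tilde z_1$ on each of the two intervals is $O(1/M)$. So is the average of $\tilde x_{g_r}$ on the interval where $\varphi_r<0$, and that of $\tilde x_{h_r}$ on the other. By (17), the average of $\tilde x_{g_r}$ on the latter is at least $\bar F_r(0)/(3\alpha_r)$ when $M$ is large.

Hence the intensity of process $g_r$, rescaled or not, varies by at least a fixed positive amount on $[t-\lambda/2,t+\lambda/2]$. Such zeros are at least $2\lambda$ apart. These intervals are therefore disjoint, and the condition $t>\lambda$ excludes at most one zero. The count in Proposition B.4 completes the proof. ∎

## D Proof of Theorem 4.1

Write $\mathbf a=(x,z)$ and $\mathbf b=(\ell,q)$. A *regular family* is a family of competitive paths that is analytic in time and in a finite-dimensional parameter $\omega$ near $(t_0,\omega_0)$, and in which each coordinate of $\mathbf a$ and $\mathbf b$ is either identically zero or everywhere positive.

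**Lemma D.1** *Take a regular family and a competitive path. Let $I_m=[t_m^-,t_m^+]$ be intervals whose ends tend to $t_0$. Suppose that at $t_m^\pm$ the pair $(k,p)$ of the path agrees with that of a member $\omega_m^\pm$ of the family, where $\omega_m^\pm\to\omega_0$. Then, for large $m$, its consumption on $I_m$ equals that of the member $\omega_m^-$.*

**Proof.** Omit $m$, mark the two members by $\pm$, and put $f=c^+-c^-$. By (4), $p_1^--p_1^+=\chi f$, where $\chi$ converges uniformly near $t_0$ to a positive continuous function $\chi_0$.

*Step 1: normalization.* Expand $f=\sum_jf_j(\omega^-,\omega^+)(t-t_0)^j$. The ring of analytic germs at $(\omega_0,\omega_0)$ is Noetherian, so finitely many coefficients $f_0,\dots,f_J$ generate the ideal of all of them. By Krull's intersection theorem, $f=\sum_{j\le J}f_j\Phi_j$ with $\Phi_j$ analytic in $(t,\omega^-,\omega^+)$.

Put $M=\max_{j\le J}|f_j|$. Then $|f|\le CM$ on a fixed complex disc about $t_0$. If $M>0$ infinitely often, a subsequence of $f/M$ converges uniformly near $t_0$ to an analytic function $\psi\not\equiv0$.

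*Step 2: the value loss on $I$.* Integrate (6) over $I$ for the path against each member, and add. The boundary terms sum to the increment over $I$ of $(k^+-k^-)\cdot(p^+-p^-)$. By (6) this increment equals $\int_I\chi f^2$, since the two members have the same zero coordinates. Therefore
$$\int_I\big[\mathbf a\cdot\mathbf b^-+\mathbf a^-\cdot\mathbf b+(c-c^-)^2+(p_1-p_1^+)^2\big]dt\le C|I|M^2. \tag{18}$$
If $M=0$ we are done. Suppose that $M>0$ along a subsequence.

*Step 3: a time shift.* Extend the path from $I$ by the member $-$ to the left and by the member $+$ to the right. Fix a small $\tau>0$, and take $m$ so large that $|I|<\tau$. The product $(k-k^-)(t+\tau)\cdot(p-p^+)(t)$ vanishes at $t=t^--\tau$ and at $t=t^+$. The systems (2) and (3) are autonomous, so (5) gives
$$\int_{t^--\tau}^{t^+}\Big[(\mathbf a-\mathbf a^-)(t+\tau)\cdot(\mathbf b-\mathbf b^+)(t)+(c-c^-)(t+\tau)\,(p_1-p_1^+)(t)\Big]dt=0 .$$

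We split the range into three parts.

- For $t+\tau\in I$, the vector $(\mathbf b-\mathbf b^+)(t)=(\mathbf b^--\mathbf b^+)(t)$ is bounded. It is supported on coordinates where $\mathbf b^-$ is bounded away from zero and $\mathbf a^-=0$. So the first term is at most $C(\mathbf a\cdot\mathbf b^-)(t+\tau)$ in absolute value, and the second is at most $CM|c-c^-|(t+\tau)$. By (18) and Cauchy–Schwarz, this part contributes $O(|I|M^2)$.
- For $t\in I$, the same argument with quantities and prices exchanged gives $O(|I|M^2)$.
- For $t\in[t^+-\tau,t^-]$, the first term is zero and the second is $f(t+\tau)f(t)\chi(t)$.

Divide by $M^2$ and pass to the limit. For all small $\tau>0$,
$$\int_{t_0-\tau}^{t_0}\psi(t+\tau)\psi(t)\chi_0(t)\,dt=0 .$$
Let $\psi_j(t-t_0)^j$ be the leading term of $\psi$. As $\tau\to0$, the left side is asymptotic to
$$(-1)^j\psi_j^2\,\chi_0(t_0)\,\tau^{2j+1}\int_0^1s^j(1-s)^j\,ds,$$
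which is not zero. This is a contradiction. ∎

**Proof of Theorem 4.1.** Use the state $y=(k/c,\,p/p_1)$, which ranges in an affine space of dimension $2n-1$, and the control $u=(x/c,\,q/p_1)$. By (3) and (4),
$$\dot c/c=(q_1/p_1-d-\rho')/\sigma. \tag{19}$$
So (2)–(4) take the form $\dot y=\Psi(y,u)$ with $u\in\mathcal U(y)$. Here $\Psi$ is polynomial and affine in $u$, and $\mathcal U$ expresses the sign and complementarity conditions. The graph of $\mathcal U$ is closed and semialgebraic. Its values are convex, because $x\cdot\ell+z\cdot q=k\cdot q-x\cdot(I+dA)p$ is linear in $(x,q)$.

Let $S$ be the set in the theorem. We construct closed semialgebraic sets $X_j$ such that
$$y(S^{(j)})\subset X_j,\qquad\dim X_j\le2n-1-j .$$
This suffices, since $X_{2n}$ is then empty. Take for $X_0$ the whole space.

Suppose $X_j$ is given. We use three standard facts (see [1]): semialgebraic sets admit finite analytic stratifications, semialgebraic relations admit semialgebraic selections, and semialgebraic functions are analytic off a set of lower dimension. They provide a closed semialgebraic set $X_{j+1}\subset X_j$ of dimension at most $2n-2-j$ with the following property. Near each point of $X_j\setminus X_{j+1}$, the set $X_j$ is an analytic manifold $\Sigma$ and one of two cases holds:

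1. at no $y\in\Sigma$ is there $u\in\mathcal U(y)$ with $\Psi(y,u)$ tangent to $\Sigma$;
2. such a control $u(y)$ can be chosen analytically on $\Sigma$, with each of the corresponding coordinates of $\mathbf a,\mathbf b$ identically zero or everywhere positive.

Let $t_0\in S^{(j+1)}$, and take a strictly monotone sequence $t_m\to t_0$ in $S^{(j)}$. Then $y(t_0)\in X_j$. Suppose that $y(t_0)\notin X_{j+1}$, so that $y(t_m)\in\Sigma$ for large $m$.

The averages of $u$ between $t_0$ and $t_m$ are bounded. By closedness and convexity, a subsequence converges to some $u_0\in\mathcal U(y(t_0))$. Along it, the difference quotients of $y$ converge to $\Psi(y(t_0),u_0)$, which is therefore tangent to $\Sigma$. So case 2 holds.

The flow of $\Psi(y,u(y))$ on $\Sigma$, together with (19) and (4), defines a regular family, parametrized by the values of $y$ and $c$ at time $t_0$. At each $t_m$ the optimal path meets a member of this family, and the parameters of these members converge to $(y(t_0),c(t_0))$. By Lemma D.1, $c$ is analytic between $t_m$ and $t_{m+2}$ for large $m$. But $t_{m+1}$ lies strictly between them and belongs to the closure of $S$. This contradiction shows that $y(t_0)\in X_{j+1}$. ∎

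## References

[1] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[2] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **36** (2019); arXiv:1705.10055.

[3] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automatic Control, **63** (2018).

[4] G. Freni, F. Gozzi and C. Pignotti, *Optimal strategies in linear multisector models: value function and optimality conditions*, Journal of Mathematical Economics, **44** (2008).

[5] G. Freni, F. Gozzi and N. Salvadori, *A Multisector "AK Model" with Endogenous Growth: Existence and Characterization of Optimal Paths and Steady States Analysis*, working paper.

[6] G. Freni, F. Gozzi and N. Salvadori, *Existence of optimal strategies in linear multisector models*, Economic Theory, **29** (2006).

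[7] A. T. Fuller, *Relay control systems optimized for various performance criteria*, Proceedings of the First IFAC Congress, Moscow, 1960.

[8] R. Hildebrand, L. Lokutsievskiy and M. Zelikin, *Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side*, arXiv:1506.02320.

[9] I. Kupka, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990.

[10] L. W. McKenzie, *Optimal economic growth, turnpike theorems and comparative dynamics*, in Handbook of Mathematical Economics, vol. III, North-Holland, Amsterdam, 1986.

[11] M. C. Pullan, *Forms of optimal solutions for separated continuous linear programs*, SIAM J. Control Optim., **33** (1995).

[12] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Revista Matemática Iberoamericana, **2** (1986).

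[13] M. I. Zelikin and V. F. Borisov, Theory of Chattering Control, Birkhäuser, Boston, 1994.

[14] M. I. Zelikin and V. F. Borisov, *Singular optimal regimes in problems of mathematical economics*, Journal of Mathematical Sciences, **130** (2005).
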